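# Jointly Sparse Blind Deconvolution: About $K^2$ Channels Are Sufficient and Necessary for a Benign Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jointly sparse blind deconvolution seeks a filter of length $N$ and $L$ input signals with a common support of size $K$ from their circulant convolutions. Wang, Guo, Yang, Chen and Shi minimize a smoothed $\ell_{2,1}$ norm on the sphere. For Gaussian inputs, they show that approximate second-order stationary points lie near the target when $L$ exceeds $\kappa^8\max\{K^8N^2,K^6N^3\}$ up to logarithmic factors, where $\kappa$ is the condition number of the filter. We prove that $O(K^2\min\{K,\log^2K\log N\})$ channels suffice for the same objective, for every non-periodic support and every invertible filter. Each such stationary point identifies the support, which gives exact recovery in polynomial time. The exponent $2$ is optimal: for an explicit support, spurious local minimizers exist with probability tending to one when $\log^3K\ll L\ll K^2/\log K$.

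## 1 Introduction

In array calibration, passive radar and microscopy, one unknown filter often acts on many signals that are active at the same few locations. The observations are modeled as
$$y_l=g\circledast x_l=\mathcal C(g)x_l\in\mathbb R^N,\qquad l=1,\dots,L,\tag{1}$$
where $\circledast$ is circulant convolution and the circulant matrix $\mathcal C(g)$ is invertible, with condition number $\kappa$. The inputs $x_l$ share an unknown support $\Omega$ of size $K$. Both the filter and the inputs are to be recovered.

Wang et al. [1] search for the inverse filter by minimizing a row-sparsity penalty on the unit sphere. Their main results [1, Theorems 4 and 5] show that, with enough channels, the landscape is *benign*: every approximate second-order stationary point is close to a solution. This paper determines the number of channels needed for this property, up to logarithmic factors, in the worst case over supports.

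### 1.1 Contributions

We keep the signal model, objective and preconditioner of [1].

1. We show that the landscape is benign with $O(K^2\min\{K,\log^2(2K)\log(2N)\})$ channels (Theorem 1). The bound does not involve $\kappa$, and it is at most $O(K^3)$ however large $N$ is.
2. We construct supports for which spurious local minimizers persist until $L$ is of order $K^2/\log K$ (Theorem 2).
3. We show that the algorithm of [1], started anywhere and followed by one linear solve, recovers the filter exactly (Theorem 3).

The table compares the guarantees, omitting constants and logarithmic factors.

| | Wang et al. [1] | This paper |
|---|---|---|
| Sufficient $L$ | $\kappa^8\max\{K^8N^2,K^6N^3\}$ | $K^2$ |
| Necessary $L$, worst support | not addressed | $K^2$ |
| Largest smoothing $\varepsilon$ | $K^{-7}N^{-2}$ | $K^{-3}N^{-2}$ |
| Gradient and Hessian tolerances | $K^{-7/2}N^{-1/2}$, $K^{-7/2}$ | $K^{-3/2}$, $K^{-3/2}$ |
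| Error at zero gradient | $\kappa^4K^{-5/2}N(\varepsilon L)^{-1/2}$ | $K^{3/2}(\varepsilon/L)^{1/2}$; zero after rounding |

### 1.2 Relations to Prior Art

Li, Lee and Bresler [2] showed that a non-periodic support and $L\ge K$ channels give identifiability. Their spectral algorithm [6] is analyzed for Gaussian sensing matrices, whereas (1) corresponds to the Fourier matrix. Subspace and covariance methods for uncalibrated uniform arrays [7, 8] use the Fourier structure algebraically. These works do not describe the $\ell_{2,1}$ landscape. Conversely, our lower bound concerns that landscape and places no limit on other estimators.

The sphere constraint and the preconditioner come from work on inputs with independent supports [3, 4, 5], where the guarantees require a number of channels polynomial in $N$. The closest work is [1], which to our knowledge contains the only earlier landscape theorem for a common support. It tests curvature toward the largest coordinate and treats the preconditioner as a perturbation. That coordinate can be as small as $N^{-1/2}$, which costs powers of $N$. We remove the filter exactly and test all bounded entrywise multiples of the current point. Our final local step refines the first-order argument of [1].

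Several techniques are borrowed. The identity behind Lemma 6 is the classical ground-state substitution. The use of Pietsch factorization to select good coordinates follows the column selection argument presented in [9]. Averaging over almost periods of a convolution is an idea from additive combinatorics [10], although our almost periods come from second-order optimality. The entropy estimate in Lemma 4 follows the pattern used for random circulant matrices [11].

### 1.3 Notations and Organization

Indices lie in $\mathbb Z_N$. The canonical basis vectors are $e_i$, and $(T_sv)_n=v_{n-s}$. Products and powers of vectors are entrywise. We write $\hat v(k)=\sum_nv_n\omega^{-kn}$ with $\omega=e^{2\pi\mathrm i/N}$, and $\|\cdot\|$ for the Euclidean or spectral norm. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. These never depend on the small constant $c_0$ introduced in (8).

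Section 2 collects preliminaries. Section 3 analyzes the landscape, Section 4 treats the algorithm, and Section 5 concludes. The longer proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Identifiability and Preconditioning

The filter can be determined only up to scale and shift. The support is *non-periodic* if $\Omega+s\ne\Omega$ for all $s\neq0$. This condition is needed even with infinitely many channels [1, Proposition 1].

The preconditioner is
$$R=\Big[\frac1L\sum_{l=1}^L\mathcal C(y_l)^\top\mathcal C(y_l)\Big]^{-1/2}.\tag{2}$$
For $o\in\mathbb Z_N$, let $h_o^\star$ be the unit vector in the direction of $R^{-1}\mathcal C(g)^{-1}e_o$. The *targets* are the vectors $\pm h_o^\star$. Each $Rh_o^\star$ is an exact inverse filter up to scale and shift.

### 2.2 Factorization and Chaining

**Lemma 1** (Pietsch factorization [9, Theorem 2.2]). *Let $A$ be a linear map from $\mathbb R^N$ to a Euclidean space, and let $G=\max_{\|\phi\|_\infty\le1}\|A\phi\|^2$. There is a probability vector $\varpi$ such that $\|A\phi\|^2\le2G\sum_i\varpi_i\phi_i^2$ for all $\phi$.*

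**Lemma 2.**

1) (Dual Sudakov inequality [13, Section 3.3].) *Let $|\cdot|$ be a norm on $\mathbb R^n$ and $\mathsf g$ a standard Gaussian vector. The Euclidean unit ball is covered by $\exp(O((\mathbb E|\mathsf g|/s)^2))$ balls of radius $s$ in this norm.*

2) (Chaining [12, Theorem 3.5 and (4)].) *Let $\mathcal Y\ni0$ be a compact set of matrices with Frobenius diameter $\Delta$ and covering numbers $\mathcal N(s)$. Suppose that a random linear functional $Z$ satisfies, for each $Y$ and $x>0$, the bound $|Z(Y)|\lesssim\|Y\|_F(\sqrt{x/L}+x/L)$ with probability at least $1-2e^{-x}$. Then, for $t\ge1$, with probability at least $1-e^{-t}$,*
$$\sup_{\mathcal Y}|Z|\lesssim\int_0^\infty\Big(\sqrt{\frac{\log\mathcal N(s)}L}+\frac{\log\mathcal N(s)}L\Big)ds+\Delta\Big(\sqrt{\frac tL}+\frac tL\Big).$$

## 3 Jointly Sparse Blind Deconvolution

Throughout, the entries of $x_1,\dots,x_L$ on $\Omega$ are independent standard Gaussian variables. In particular, $R$ exists almost surely.

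### 3.1 Optimization Problem

For $\varepsilon>0$, the problem proposed in [1] is
$$\min_{\|h\|=1}\ \rho(h)=\sum_n\sqrt{p_n(h)+\varepsilon},\qquad p_n(h)=\frac1L\sum_l\big((Rh)\circledast y_l\big)_n^2.\tag{3}$$
We call $h$ *$(\xi_1,\xi_2)$-stationary* if the Riemannian gradient and Hessian satisfy $\|\operatorname{grad}\rho(h)\|\le\xi_1$ and $\operatorname{Hess}\rho(h)\succeq-\xi_2I$.

Let $a=\mathbf 1_\Omega/K$ and $E=\frac1L\sum_lx_lx_l^\top-\operatorname{diag}(\mathbf 1_\Omega)$. Define two bilinear maps with values in $\mathbb R^N$ by
$$\begin{aligned}B(v,v')&=\frac1{KL}\sum_l(v\circledast x_l)(v'\circledast x_l)=(vv')\circledast a+D(v,v'),\\ D(v,v')_n&=\frac1K\sum_{j,j'\in\Omega}E_{jj'}v_{n-j}v'_{n-j'}.\end{aligned}\tag{4}$$
Put $\langle v,v'\rangle_Q=\sum_nB(v,v')_n$. For a unit vector $h$, write $p=p(h)$ and
$$\begin{gathered}u=\sqrt K\,\mathcal C(g)Rh,\qquad r_n=\sqrt{p_n+\varepsilon},\qquad\lambda=\sum_n\frac{p_n}{r_n},\\ M(v,v')=\sum_n\Big(\frac1{r_n}-\lambda\Big)B(v,v')_n,\qquad\|z\|_*^2=\sum_n\frac{|z_n|^2}{r_n^3}.\end{gathered}\tag{5}$$

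**Lemma 3.** *The map $h\mapsto u$ is an isometry from the Euclidean norm to $\|\cdot\|_Q$, and $p=B(u,u)$. If $h$ is $(\xi_1,\xi_2)$-stationary, then*
$$\begin{aligned}|M(u,v)|&\le\xi_1\|v\|_Q&&\text{for all }v,\\ \|B(u,v)\|_*^2&\le M(v,v)+\xi_2\|v\|_Q^2&&\text{if }\langle u,v\rangle_Q=0.\end{aligned}\tag{6}$$

*Proof.* We have $(Rh)\circledast y_l=K^{-1/2}u\circledast x_l$, so $p=B(u,u)$. By (2), $\sum_np_n(h)=\|h\|^2$. Differentiating $\sum_n(B(u,u)_n+\varepsilon)^{1/2}$ on the unit sphere of $\|\cdot\|_Q$ gives the gradient $v\mapsto M(u,v)$ and the Hessian form $M(v,v)-\|B(u,v)\|_*^2$. ∎

Thus the landscape does not depend on $g$. We measure the sampling error in three ways. Let $\Pi=\{s:|\Omega\cap(\Omega+s)|\ge K/2\}$, and set
$$\delta=\|E\|,\qquad\eta_1=\frac1K\max_{k,k'}\Big|\sum_{j,j'}E_{jj'}\omega^{jk+j'k'}\Big|,\qquad\eta_2=\sqrt K\max_{v,v'}\|\mathbf 1_\Omega D(v,v')\|.$$
The last maximum is over unit vectors supported in $\Pi$. Let $\eta=\max\{\eta_1,\eta_2\}$.

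**Lemma 4.** *We always have $\eta\le\delta$ and*
$$|D(v,v')_n|\le\delta\sqrt{(v^2\circledast a)_n(v'^2\circledast a)_n},\qquad\|\widehat{D(v,v')}\|_\infty\le\eta_1\|v\|\|v'\|.\tag{7}$$
*For $t\ge1$, each of the following holds with probability at least $1-e^{-t}$:*

1) *$\delta\lesssim\sqrt{(K+t)/L}$, if $L\ge K+t$;*
2) *$\eta_1\lesssim\sqrt{(\log(2N)+t)/L}$, if $L\ge\log(2N)+t$;*
3) *$\eta\lesssim\sqrt{(\log^2(2K)\log(2N)+t)/L}$, if $L\ge K\log(2N)+t$.*

*Proof.* The main step is a chaining bound for $\eta_2$. See Section A. ∎

### 3.2 Geometry Away from the Targets

The analysis up to Proposition 2 is deterministic. We fix a $(\xi_1,\xi_2)$-stationary point $h$ and assume, for a sufficiently small absolute constant $c_0$, that
$$\delta\le c_0K^{-1/2},\qquad\eta\le c_0K^{-1},\qquad N\sqrt\varepsilon+\xi_1+\xi_2\le c_0K^{-3/2}.\tag{8}$$

Introduce the probability vectors $w=u^2/\|u\|^2$ and $q=w\circledast a$. By (7), $\|v\|_Q^2=(1+O(\eta))\|v\|^2$ for all $v$, so $\|u\|^2=1+O(\eta)$. Since $p=\|u\|^2q+D(u,u)$ and $q_n\le1/K$,
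$$\begin{gathered}|p_n-q_n|\lesssim\delta q_n,\qquad q_n\lesssim r_n^2\lesssim1/K,\qquad\lambda\gtrsim\sqrt K,\\ 0\le\sum_nr_n-\lambda\le N\sqrt\varepsilon,\qquad\|q\|_*^2\lesssim\sum_nr_n\lesssim\lambda.\end{gathered}\tag{9}$$
Hölder's inequality gives $1\le(\sum_nq_n^{1/2})^{2/3}\|q\|^{2/3}$ and $\sum_nq_n^{3/2}\le\|q\|$. Also $N\varepsilon^{3/2}\le N^{-1/2}\le\|q\|$. Hence
$$\|w\|\ge\|q\|\gtrsim1/\lambda,\qquad\sum_nr_n^3\lesssim\|q\|.\tag{10}$$

At a target, $q$ is a shift of $a$. We measure the departure from this by $\tau$, and define
$$\tau=\frac{\min_i\|T_ia-q\|_*^2+N\sqrt\varepsilon}\lambda,\qquad\bar\tau=\min\{\tau,1\},\qquad V=\lambda(\eta^2+\delta^2\bar\tau)+N\sqrt\varepsilon.$$
Shifting $u$ is a symmetry of the problem, so we assume that the minimum is attained at $i=0$.

Let $\mathcal D=\{D(\phi u,\psi u):\|\phi\|_\infty,\|\psi\|_\infty\le1\}$. By (7),
$$|d_n|\lesssim\delta q_n\lesssim\delta r_n^2\quad\text{and}\quad\|\hat d\|_\infty\lesssim\eta\qquad\text{for }d\in\mathcal D.\tag{11}$$
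Finally, put $A\phi=(\phi w)\circledast a-\langle\phi,w\rangle q$ and
$$G=\max_{\|\phi\|_\infty\le1}\|A\phi\|_*^2,\qquad F=\max_{d\in\mathcal D}\Big|\sum_n\Big(\frac1{r_n}-\lambda\Big)d_n\Big|.$$
Here $G$ measures the negative curvature supplied by the support, and $F$ measures the sampling error that could cancel it.

**Lemma 5.** *The following bounds hold.*

1) *$\lambda^2\lesssim K(1+\tau)$.*
2) *$\sum_{n\notin\Omega}r_n\lesssim\lambda\tau$.*
3) *$\|d\|_*^2\lesssim V$ for all $d\in\mathcal D$, and $\|r^2-q\|_*^2\lesssim V$.*
4) *$|\lambda-\sqrt K|\lesssim\lambda\bar\tau+\sqrt{\lambda V}$.*
5) *$F\lesssim\delta\lambda\bar\tau+V$.*

*Proof.* When $\tau$ is small, $q$ concentrates on $\Omega$ and $w$ concentrates on $\Pi$, so $\eta_2$ controls the error. See Section B. ∎

**Lemma 6.** *We have $\sum_iw_i^2\|T_ia-q\|_*^2\le G\lesssim F+V+\xi_1+\xi_2$.*

*Proof.* Since $A\phi=\sum_i\phi_iw_i(T_ia-q)$, averaging over independent signs $\phi_i$ gives the first inequality.

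For the second, let $\|\phi\|_\infty\le1$, $\psi=\phi-\langle u,\phi u\rangle_Q\mathbf 1$ and $v=\psi u$. Then $\|\psi\|_\infty\le3$ and $\langle u,v\rangle_Q=0$. Because $v^2=u\cdot\psi^2u$, (4) gives
$$B(v,v)=B(u,\psi^2u)+D(\psi u,\psi u)-D(u,\psi^2u).$$
The first part of (6) yields $M(v,v)\lesssim\xi_1+F$. The second part then yields $\|B(u,v)\|_*^2\lesssim F+\xi_1+\xi_2$.

Since $A\mathbf 1=0$ and $\sum_nB(u,v)_n=0$,
$$\|u\|^2A\phi=B(u,v)-D(u,v)+\Big(\sum_nD(u,v)_n\Big)q.$$
By Lemma 5, (9) and (11), the last two terms have squared $*$-norm $O(V)$. ∎

**Lemma 7.** *If $\tau\ge\sqrt{c_0}/K$, then*
$$\frac{\lambda\bar\tau}K\lesssim\lambda\tau\|w\|^2\lesssim G\lesssim F,\qquad V\lesssim\sqrt{c_0}\,\frac{\lambda\bar\tau}K,\tag{12}$$
$$\|w\|^2\lesssim\delta,\qquad\lambda^2\|w\|^2\lesssim\sqrt K,\qquad G\|w\|^2\lesssim c_0^2\|q\|.\tag{13}$$

*Proof.* By (8) and $\lambda\gtrsim\sqrt K$, we have $V+\xi_1+\xi_2\lesssim\sqrt{c_0}\lambda\bar\tau/K$. In particular $N\sqrt\varepsilon\le\lambda\tau/2$. Lemma 6, (10) and part 1 of Lemma 5 give
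$$G\ge\tfrac12\lambda\tau\|w\|^2\gtrsim\tau/\lambda\gtrsim\lambda\bar\tau/K.$$
Thus $V+\xi_1+\xi_2\lesssim\sqrt{c_0}\,G$. Absorbing this term in Lemma 6 proves (12). Absorbing it again in part 5 of Lemma 5 gives $G\lesssim\delta\lambda\bar\tau$.

Comparing with the lower bound on $G$, we get $(1+\tau)\|w\|^2\lesssim\delta$. Hence $\lambda^2\|w\|^2\lesssim K\delta$, and $G\|w\|^2\lesssim K\delta^2/\lambda\lesssim c_0^2\|q\|$. ∎

The next lemma is the central step. It produces a distribution of shifts that nearly preserves $r$ and $q$, while averaging out every error vector.

**Lemma 8.** *Suppose that $\tau\ge\sqrt{c_0}/K$. There exist a number $0<\theta\le4\|w\|^2$, a vector $z\in[0,1/K]^N$ and a probability vector $\nu$ such that*
$$\|z-r^2\|_*^2\lesssim G,\qquad\sum_n\frac{z_n(1-Kz_n)}{r_n^3}\lesssim\frac{KG}\theta,\tag{14}$$
$$\sum_s\nu_s\|r^{1/2}-T_sr^{1/2}\|^2\lesssim\frac{G\theta}{\|q\|^2},\qquad\sum_s\nu_s\|q-T_sq\|^2\lesssim G\|q\|\|w\|^2,\tag{15}$$
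$$\|\nu\circledast d\|_\infty\lesssim\eta\theta\quad\text{for all }d\in\mathcal D.\tag{16}$$

*Proof.* We apply Lemma 1 to $A$ and test the resulting inequality on shifts and modulations of a truncation of $w$. See Section C. ∎

**Proposition 1.** *Under (8), every $(\xi_1,\xi_2)$-stationary point satisfies $\tau<\sqrt{c_0}/K$.*

*Proof.* Otherwise Lemma 8 implies $F\lesssim c_0^{1/4}G$, which contradicts (12). See Section D. ∎

### 3.3 Geometry Near the Targets

**Proposition 2.** *Suppose that (8) holds, $\Omega$ is non-periodic and $\tau<\sqrt{c_0}/K$. Then*
$$\sum_{n\notin\Omega}p_n\lesssim K\varepsilon(\delta+\xi_1)^2,\qquad1-w_0\lesssim K^2\varepsilon(\delta+\xi_1)^2.$$

*Proof.* Any larger mass outside $\Omega$ creates a gradient that the rows in $\Omega$ cannot balance. See Section E. ∎

The two propositions yield the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\Omega$ be non-periodic, let $t\ge1$, and suppose that*
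$$L\ge CK^2\Big(\min\big\{K,\ \log^2(2K)\log(2N)\big\}+t\Big).\tag{17}$$
*With probability at least $1-2e^{-t}$, the following holds simultaneously for all invertible filters $g$, all $0<\varepsilon\le cK^{-3}N^{-2}$ and all $0\le\xi_1,\xi_2\le cK^{-3/2}$. For every $(\xi_1,\xi_2)$-stationary point $h$ of (3), there is a shift $o$ such that*
$$\min_\pm\|h\pm h_o^\star\|\le CK\sqrt\varepsilon\Big(\sqrt{\frac{K+t}L}+\xi_1\Big),\qquad\{n:p_n(h)>\varepsilon\}=\Omega+o.$$

*Proof.* Part 1 of Lemma 4 gives the condition on $\delta$ in (8). If the minimum in (17) equals $K$, the condition on $\eta$ follows from $\eta\le\delta$. Otherwise it follows from part 3. These events depend only on the inputs.

Propositions 1 and 2 therefore apply, after a shift that makes $o=0$. By Lemma 3,
$$\min_\pm\|h\pm h_0^\star\|\le\sqrt2\,\|u-u_0e_0\|_Q\lesssim\sqrt{1-w_0},$$
which gives the error bound.

Moreover, $K(\delta+\xi_1)^2\lesssim c_0^2$, so $p_n\le\varepsilon$ outside $\Omega$. On $\Omega$ we have $q_n\ge w_0/K$, so $p_n\ge1/(2K)>\varepsilon$. ∎

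The choice $t=8\log L$ gives the confidence level of [1, Theorem 4]. In that theorem, reducing $\varepsilon$ increases the error bound and eventually the required number of channels. In Theorem 1 it reduces the error at no cost in channels.

### 3.4 Geometry with Too Few Channels

Let $m$ be an odd prime and let $\mathcal Q\subset\mathbb Z_m$ be the set of nonzero squares. Define
$$\Omega_m=\{2j:j\in\mathbb Z_m\}\cup\{2j+1:j\in\mathcal Q\}\subset\mathbb Z_{2m},\qquad K=\frac{3m-1}2.$$
This set contains all even residues but not all odd ones, so no odd shift preserves it. No nonzero even shift preserves it, because $m$ is prime. Hence, for every integer $J\ge1$, the dilated set $J\Omega_m\subset\mathbb Z_{2mJ}$ is non-periodic.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $N=2mJ$, $\Omega=J\Omega_m$ and $0<\varepsilon\le c/K$. With probability at least*
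$$1-C\frac{\sqrt{L\log K}}K-C\sqrt{\frac{\log^3K}L},$$
*for every invertible $g$, problem (3) has a local minimizer $h$ with*
$$\|g\circledast Rh\|_\infty\le CK^{-1/2}\|g\circledast Rh\|.$$

*Proof.* Sampling noise favors one group of at most four frequencies, and it traps a local minimizer near that group. See Section F. ∎

At a target, the two norms in Theorem 2 are equal, so this minimizer is spurious for large $K$. When $N$ is polynomial in $K$, Theorems 1 and 2 match up to a factor $O(\log^4K)$.

## 4 Algorithm

### 4.1 Negative Curvature Search with Support Rounding

Steps 1 and 2 below form the RGD-NCS method of [1]. Steps 3 and 4 add the rounding.

**Algorithm 1.** Start from any unit vector $h$.

1. If $\|\operatorname{grad}\rho(h)\|>\xi_1$, replace $h$ by $h-\alpha_1\operatorname{grad}\rho(h)$, normalize, and repeat this step.
2. If the least eigenvalue of $\operatorname{Hess}\rho(h)$ is below $-\xi_2$, take a corresponding unit eigenvector $v$ with $\langle\operatorname{grad}\rho(h),v\rangle\le0$. Replace $h$ by $h+\alpha_2v$, normalize, and return to step 1.
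3. Set $\widetilde\Omega=\{n:p_n(h)>\varepsilon\}$.
4. Return a nonzero solution $\tilde g_{\rm inv}$ of the linear equations $(\tilde g_{\rm inv}\circledast y_l)_n=0$ for all $n\notin\widetilde\Omega$ and all $l$.

### 4.2 Convergence and Error Analysis

**Theorem 3.** *Assume the hypotheses of Theorem 1, with $\xi_1,\xi_2>0$. Take $\alpha_1=c'\sqrt\varepsilon$ and $\alpha_2=c'\varepsilon\xi_2$ for a small absolute constant $c'$. Algorithm 1 stops after*
$$O\big(\sqrt N(\varepsilon^{-1/2}\xi_1^{-2}+\varepsilon^{-2}\xi_2^{-3})\big)$$
*iterations. With probability at least $1-2e^{-t}$, for every initial point, $g\circledast\tilde g_{\rm inv}$ is a nonzero multiple of a canonical basis vector.*

*Proof.* The map from $h$ to the matrix with columns $L^{-1/2}(Rh)\circledast y_l$ is an isometry. Hence the first three Euclidean derivatives of $\rho$ have norms $O(\sqrt N)$, $O(\varepsilon^{-1/2})$ and $O(\varepsilon^{-1})$. Since $N\varepsilon\le1$, the second and third derivatives along $\alpha\mapsto(h+\alpha v)/\sqrt{1+\alpha^2}$ are $O(\varepsilon^{-1/2})$ and $O(\varepsilon^{-1})$, for every unit tangent vector $v$.

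By Taylor's theorem, steps 1 and 2 lower $\rho$ by at least constant multiples of $\sqrt\varepsilon\,\xi_1^2$ and $\varepsilon^2\xi_2^3$, respectively. The iteration bound follows from $0\le\rho\le\sqrt{2N}$.

Theorem 1 gives $\widetilde\Omega=\Omega+o$, so $\mathcal C(g)^{-1}e_o$ solves step 4. For any solution, put $v=g\circledast\tilde g_{\rm inv}$. For $n\notin\Omega+o$, (7) gives
$$0=B(v,v)_n\ge(1-\delta)(v^2\circledast a)_n.$$
Thus $v_i\ne0$ forces $\Omega+i=\Omega+o$, and hence $i=o$. ∎

If $K$ is unknown, it can be replaced by $N$ in the choice of $\varepsilon$, $\xi_1$ and $\xi_2$. The iteration count remains polynomial.

## 5 Conclusion

In the worst case over non-periodic supports, the smoothed $\ell_{2,1}$ landscape becomes benign at about $K^2$ channels, whatever the conditioning of the filter. Beyond that point, local search and one linear solve recover the filter exactly. We have not closed the logarithmic gap between the two bounds, and particular supports may need fewer channels. Noisy and complex-valued observations are not treated here.

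# Supplementary Material

## A Proof of Lemma 4

The first bound in (7) and the inequality $\eta_1\le\delta$ follow from the definition of the spectral norm. In particular $|D(v,v')_n|\le\delta\|v\|\|v'\|/K$, which gives $\eta_2\le\delta$. The second bound in (7) follows from the Cauchy–Schwarz inequality and the formula
$$\widehat{D(v,v')}(k'')=\frac1{KN}\sum_{k+k'=k''}\hat v(k)\hat v'(k')\sum_{j,j'}E_{jj'}\omega^{-jk-j'k'}.$$

Part 1 is the standard covariance bound [14, Example 6.2].

For a real matrix $Y$ indexed by $\Omega\times\Omega$, the variable $Z(Y)=\langle E,Y\rangle$ is an average of $L$ independent centered Gaussian quadratic forms. Each has subexponential norm $O(\|Y\|_F)$. By Bernstein's inequality, $Z$ satisfies the hypothesis of Lemma 2. A union bound over $(k,k')$, treating real and imaginary parts separately, proves part 2.

For part 3, define $Y(f,v,v')_{jj'}=\sum_nf_nv_{n-j}v'_{n-j'}$ for $j,j'\in\Omega$. Let $\mathcal Y$ be the set of these matrices, with $f$ in the unit ball of $\mathbb R^\Omega$ and $v,v'$ in the unit ball of $\mathbb R^\Pi$. Then $\eta_2=K^{-1/2}\sup_{\mathcal Y}|Z|$. Since $\sum_s|\Omega\cap(\Omega+s)|=K^2$, we have $|\Pi|\le2K$.

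Extending $j,j'$ to all of $\mathbb Z_N$ and using Parseval's identity gives
$$\|Y(f,v,v')\|_F^2\le N^{-2}\sum_{k,k'}|\hat f(k+k')|^2|\hat v(k)|^2|\hat v'(k')|^2.$$
So $\|Y\|_F$ is at most the Fourier supremum norm of any one argument times the Euclidean norms of the other two. In particular $\mathcal Y$ has diameter $O(\sqrt K)$. By trilinearity, covers of the three balls in the Fourier supremum norm give a cover of $\mathcal Y$.

A standard Gaussian vector on at most $2K$ coordinates satisfies $\mathbb E\|\hat{\mathsf g}\|_\infty\lesssim\sqrt{K\log(2N)}$. The dual Sudakov inequality and the volume bound therefore give
$$\log\mathcal N(s)\lesssim K\min\big\{s^{-2}\log(2N),\ \log(1+O(\sqrt K/s))\big\}.$$
Using the first estimate for $s\ge1$ and the second for $s<1$, we obtain
$$\int_0^\infty\sqrt{\log\mathcal N(s)}\,ds\lesssim\sqrt{K\log(2N)}\log(2K),\qquad\int_0^\infty\log\mathcal N(s)\,ds\lesssim K\log(2N).$$
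Lemma 2 and part 2, each applied with $t+1$, prove part 3. ∎

## B Proof of Lemma 5

**Part 1.** Decompose any $v$ into a multiple of $u$ and a tangent vector. Since $M(u,u)=0$, (6) gives $M(v,v)\ge-(\xi_1+\xi_2)\|v\|_Q^2$.

Take $v=e_0$, for which $B(e_0,e_0)_n=(1+E_{nn})a_n$. This gives $K^{-1}\sum_{n\in\Omega}r_n^{-1}\gtrsim\lambda$. By Jensen's inequality,
$$\lambda^3/K\lesssim\|a\|_*^2\le2\|a-q\|_*^2+2\|q\|_*^2\lesssim\lambda(1+\tau).$$

**Part 2.** Let $\Omega'=\{n\in\Omega:q_n\ge1/(2K)\}$. Outside $\Omega'$ we have $q_n\le|a_n-q_n|$. Considering $p_n\ge\varepsilon$ and $p_n<\varepsilon$ separately shows that $r_n\lesssim q_n^2/r_n^3+\sqrt\varepsilon$. Hence
$$\sum_{n\notin\Omega'}r_n\lesssim\lambda\tau.\tag{18}$$

We will also use the identities
$$P:=\sum_{n\notin\Omega}q_n=\sum_{n\in\Omega}\Big(\frac1K-q_n\Big)=\frac1K\sum_iw_i\,|(\Omega+i)\setminus\Omega|.\tag{19}$$
If $\tau<1$, then $\lambda\asymp\sqrt K$ and $P\lesssim K^{-1/2}\sum_{n\notin\Omega}r_n\lesssim\tau$.

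**Part 3.** By (11), $d_n^2/r_n^3\lesssim\delta^2r_n$. This proves the first bound when $\tau\ge1$. When $\tau<1$, it controls the rows outside $\Omega'$ by (18).

For the remaining rows, (19) gives $\sum_{i\notin\Pi}w_i\le2P\lesssim\tau$. Split both arguments of $d=D(\phi u,\psi u)$ into their parts on and off $\Pi$. The definition of $\eta_2$ and (7) give
$$\|\mathbf 1_\Omega d\|\lesssim K^{-1/2}(\eta+\delta\sqrt\tau).$$
Since $r_n^{-3}\lesssim K^{3/2}$ on $\Omega'$, these rows contribute $O(V)$.

The second bound follows from $r^2-q=(\|u\|^2-1)q+D(u,u)+\varepsilon\mathbf 1$ and $\|\varepsilon\mathbf 1\|_*^2\le N\sqrt\varepsilon$.

**Part 4.** The claim is immediate if $\tau\ge1$. Otherwise, the Cauchy–Schwarz inequality and part 3 give
$$\Big|\sum_{n\in\Omega}r_n-\sqrt K\Big|\le\sqrt K\sum_{n\in\Omega}\Big|r_n^2-\frac1K\Big|\lesssim\sqrt K\big(P+K^{-1/4}\sqrt V\big).$$
Also $|\lambda-\sum_{n\in\Omega}r_n|\lesssim\lambda\tau$ by (9) and part 2. Together these prove the claim.

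**Part 5.** Let $f_n=1/r_n-\sqrt K$, so that $|f_n|\lesssim1/r_n$. Since $|\sum_nd_n|\lesssim\eta$ and $\lambda\eta^2\le V$, part 4 gives
$$F\lesssim\max_{d\in\mathcal D}|\langle f,d\rangle|+\eta\lambda\bar\tau+V.\tag{20}$$
The bound $|f_nd_n|\lesssim\delta r_n$ handles all rows if $\tau\ge1$, and the rows outside $\Omega'$ if $\tau<1$. On $\Omega'$ we have $r_n\asymp K^{-1/2}$ and
$$|f_n|\lesssim r_n^{-3}\big(1/K-q_n+|r_n^2-q_n|\big).$$
For $\tau<1$, these rows contribute $O(\delta\sqrt KP+\|r^2-q\|_*\|d\|_*)=O(\delta\lambda\tau+V)$. ∎

## C Proof of Lemma 8

**Selecting coordinates.** Apply Lemma 1 to $A$ with the norm $\|\cdot\|_*$. The set $U=\{i:w_i>0,\ \varpi_i\le2w_i\}$ has $w$-mass at least $1/2$. For any real or complex vector $b$ supported in $U$, the choice $\phi=b/w$ on $U$ and $\phi=0$ elsewhere gives
$$\Big\|b\circledast a-\Big(\sum_ib_i\Big)q\Big\|_*^2\le4G\sum_{i\in U}\frac{|b_i|^2}{w_i}.\tag{21}$$

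Choose a median $\theta>0$ such that $\{i\in U:w_i\le\theta\}$ and $\{i\in U:w_i\ge\theta\}$ both have $w$-mass at least $1/4$. Let $w'$ and $w''$ be the restrictions of $w$ to these two sets, normalized to sum to one. Then
$$w'_i\le4\min\{w_i,\theta\},\qquad w''_i\le4\min\{w_i,w_i^2/\theta\},\qquad\theta\le4\|w\|^2.$$

**Construction of $z$.** Put $z=w''\circledast a$. By (21), $\|z-q\|_*^2\lesssim G$. Also $\|r^2-q\|_*^2\lesssim V\lesssim G$. This proves the first part of (14).

If $i$ has law $w''$, then $a_{n-i}$ takes values in $\{0,1/K\}$ and has mean $z_n$. Its variance is $z_n(1/K-z_n)$. By Lemma 6,
$$\sum_n\frac{z_n(1/K-z_n)}{r_n^3}\le\sum_iw''_i\|T_ia-q\|_*^2\le\frac{4G}\theta.$$
This proves the second part.

**Individual shifts.** Let $\mu_s=\langle w',T_sw'\rangle$. This is a symmetric probability vector with $\mu_s\le4\theta$ and $\hat\mu=|\hat w'|^2$.

If $\mu_s>0$, put $b=w'\cdot T_sw'/\mu_s$. Then $T_{-s}b=w'\cdot T_{-s}w'/\mu_s$. Both are probability vectors supported in $U$, and for both the sum on the right of (21) is at most $16\theta/\mu_s$. Since $V\lesssim G\lesssim G\theta/\mu_s$,
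$$\|b\circledast a-r^2\|_*^2+\|T_{-s}(b\circledast a)-r^2\|_*^2\lesssim G\theta/\mu_s.$$
For every $x\ge0$,
$$|x^{1/4}-r_n^{1/2}|\le r_n^{-3/2}|x-r_n^2|.\tag{22}$$
So $(b\circledast a)^{1/4}$ is within squared Euclidean distance $O(G\theta/\mu_s)$ of both $r^{1/2}$ and $T_sr^{1/2}$. Therefore
$$\|r^{1/2}-T_sr^{1/2}\|^2\lesssim G\theta/\mu_s.\tag{23}$$

**Modulations.** Fix $k$ and put $b_i=w'_i(\omega^{ki}-\overline{\hat w'(k)})$. Then
$$\sum_ib_i=0,\qquad\hat b(k)=1-\hat\mu(k),\qquad\sum_{i\in U}|b_i|^2/w_i\le4(1-\hat\mu(k)).$$
By the Cauchy–Schwarz inequality, (10) and (21),
$$|\hat a(k)|^2(1-\hat\mu(k))^2\le\|b\circledast a\|_1^2\le\|b\circledast a\|_*^2\sum_nr_n^3\lesssim G\|q\|(1-\hat\mu(k)).$$
Since $\hat q=\hat w\hat a$, Parseval's identity now gives
$$\sum_s\mu_s\|q-T_sq\|^2=\frac2N\sum_k|\hat w(k)|^2|\hat a(k)|^2(1-\hat\mu(k))\lesssim G\|q\|\|w\|^2.\tag{24}$$

**Construction of $\nu$.** By (13), the right side of (24) is $O(c_0^2\|q\|^2)$. Hence
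$$Z_0:=\sum_s\mu_s\langle q,T_sq\rangle\ge\|q\|^2/2.$$
Define $\nu_s=\mu_s\langle q,T_sq\rangle/Z_0$. This is a probability vector with $\nu\le2\mu$. Since $\sum_s\langle q,T_sq\rangle=1$, we also have $\sum_{s:\mu_s>0}\nu_s/\mu_s\le2/\|q\|^2$. Thus (23) and (24) imply (15).

Finally, $\nu$ is a product of two vectors with nonnegative Fourier transforms, so $\hat\nu\ge0$. By (11),
$$\|\nu\circledast d\|_\infty\le\frac1N\sum_k\hat\nu(k)\,\|\hat d\|_\infty=\nu_0\|\hat d\|_\infty\lesssim\theta\eta.$$
This is (16). ∎

## D Proof of Proposition 1

Suppose that $\tau\ge\sqrt{c_0}/K$, and take $\theta$, $z$ and $\nu$ from Lemma 8. Fix $d\in\mathcal D$ and let $f_n=1/r_n-\sqrt K$. We show that $|\langle f,d\rangle|\lesssim c_0^{1/4}G$.

**Truncation.** Define
$$H=\{n:r_n^2/2\le z_n\le2r_n^2,\ \ r_n^2\ge\theta/\sqrt K\}.$$
Put $\tilde f_n=z_n^{-1/2}-\sqrt K$ on $H$ and $\tilde f_n=0$ elsewhere. Then
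$$0\le\tilde f_n\lesssim\min\Big\{\frac1{r_n},\ \frac{K^{1/4}}{\sqrt\theta},\ \frac{z_n(1-Kz_n)}{r_n^3}\Big\}.$$
By (14), $\|\tilde f\|_1\lesssim KG/\theta$. Together with (16), this gives
$$|\langle\tilde f,\nu\circledast d\rangle|\lesssim\eta KG\le c_0G.\tag{25}$$

Next we show that
$$\sum_{n\notin H}r_n\lesssim\sqrt K\,G.\tag{26}$$
If $z_n\notin[r_n^2/2,2r_n^2]$, then $r_n\lesssim(z_n-r_n^2)^2/r_n^3$. These rows contribute $O(G)$ by (14). Any other row outside $H$ has $z_n\le2\theta/\sqrt K\lesssim c_0/K$ by (13). For such a row,
$$r_n\lesssim\frac\theta{\sqrt K}\cdot\frac{z_n(1-Kz_n)}{r_n^3},$$
and (14) completes the proof of (26).

**Comparison with the shifted weights.** We have
$$\langle f,d\rangle-\langle\tilde f,\nu\circledast d\rangle=\sum_s\nu_s\sum_nd_n(f_n-\tilde f_{n+s}).\tag{27}$$
We claim that, for all $n,n'$,
$$\begin{aligned}|f_n-\tilde f_{n'}|\lesssim{}&r_n^{-3/2}\Big(|r_n^{1/2}-r_{n'}^{1/2}|+|r_{n'}^{1/2}-z_{n'}^{1/4}|\Big)\\&+\frac{r_{n'}}{r_n^2}\mathbf 1[n'\notin H]+\frac{K^{1/4}}{\sqrt\theta}\mathbf 1[r_{n'}<r_n/2].\end{aligned}\tag{28}$$
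There are three cases.

- If $r_{n'}/r_n\notin[1/2,2]$, the first term is $\gtrsim1/r_n$. It covers $|f_n|$, and it covers $\tilde f_{n'}$ when $r_{n'}>2r_n$. The third term covers $\tilde f_{n'}$ when $r_{n'}<r_n/2$.
- If $r_{n'}/r_n\in[1/2,2]$ and $n'\notin H$, then $\tilde f_{n'}=0$ and the second term covers $|f_n|$.
- If $r_{n'}/r_n\in[1/2,2]$ and $n'\in H$, then $z_{n'}^{1/4}\asymp r_n^{1/2}$. The mean value theorem for $x\mapsto x^{-2}$ gives the first term.

Let $S_1,S_2,S_3$ be the bounds on (27) contributed by the three terms of (28).

For $S_1$, use the Cauchy–Schwarz inequality, $\|d\|_*^2\lesssim V$, (14), (15) and (22), followed by (10):
$$S_1^2\lesssim VG\Big(\frac\theta{\|q\|^2}+1\Big)\lesssim VG\lambda^2\|w\|^2.$$
By (12) and part 1 of Lemma 5,
$$V\lambda^2\|w\|^2\lesssim\sqrt{c_0}\,\lambda\bar\tau(1+\tau)\|w\|^2\lesssim\sqrt{c_0}\,\lambda\tau\|w\|^2\lesssim\sqrt{c_0}\,G.$$
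Hence $S_1\lesssim c_0^{1/4}G$.

For $S_2$, (11) and (26) give $S_2\lesssim\delta\sqrt K\,G\le c_0G$.

For $S_3$, consider a pair with $r_{n+s}<r_n/2$. Then $p_{n+s}<p_n/4$, so $q_{n+s}\le q_n/2$ by (9). Consequently
$$q_n^{1/2}\lesssim(r_n^{1/2}-r_{n+s}^{1/2})^2,\qquad q_n^2\lesssim(q_n-q_{n+s})^2.$$
Write $q_n=(q_n^{1/2})^{2/3}(q_n^2)^{1/3}$. Hölder's inequality and (15) give
$$\begin{aligned}\sum_s\nu_s\sum_{n:\,r_{n+s}<r_n/2}q_n&\lesssim\Big(\frac{G\theta}{\|q\|^2}\Big)^{2/3}\big(G\|q\|\|w\|^2\big)^{1/3}\\&=\frac{G\theta^{2/3}\|w\|^{2/3}}{\|q\|}\lesssim G\sqrt\theta\,\lambda\|w\|\lesssim G\sqrt\theta\,K^{1/4}.\end{aligned}$$
The last two steps use $\theta\le4\|w\|^2$, (10) and (13). Since $|d_n|\lesssim\delta q_n$, we obtain $S_3\lesssim\delta\sqrt K\,G\le c_0G$.

**Conclusion.** These bounds and (25) give $|\langle f,d\rangle|\lesssim c_0^{1/4}G$. By (8) and (12), $\eta\lambda\bar\tau+V\lesssim\sqrt{c_0}\,G$. So (20) gives $F\lesssim c_0^{1/4}G$. For small $c_0$, this contradicts $0<G\lesssim F$ in (12). ∎

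## E Proof of Proposition 2

Here $\lambda\asymp\sqrt K$. With $P$ as in (19), part 2 of Lemma 5 gives
$$P\lesssim\Big(\sum_{n\notin\Omega}r_n\Big)^2\lesssim\frac{c_0}K.$$
By non-periodicity and (19), $1-w_0\le KP\lesssim c_0$. In particular $r_n\asymp K^{-1/2}$ on $\Omega$.

Part 4 of Lemma 5 and (8) give $|\lambda-\sqrt K|\lesssim1$. On $\Omega$ we also have $|r_n^2-1/K|\lesssim(1/K-q_n)+\delta/K+\varepsilon$. Therefore
$$\max_{n\in\Omega}|r_n^{-1}-\lambda|\lesssim\sqrt K,\qquad\sum_{n\in\Omega}|r_n^{-1}-\lambda|\lesssim K^{3/2}(P+\delta+K\varepsilon)+K\lesssim K.\tag{29}$$

Take $v=u-(\|u\|^2/u_0)e_0$. Then
$$\|v\|^2=\|u\|^2(1/w_0-1)\lesssim KP,\qquad(uv)\circledast a=\|u\|^2(q-a).$$
Outside $\Omega$ we have $B(u,e_0)_n=0$, so $B(u,v)_n=p_n$. Hence
$$M(u,v)=\sum_{n\notin\Omega}\Big(\frac1{r_n}-\lambda\Big)p_n+\sum_{n\in\Omega}\Big(\frac1{r_n}-\lambda\Big)\Big[\|u\|^2\Big(q_n-\frac1K\Big)+D(u,v)_n\Big].$$
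Using (6), (19), (29) and $|D(u,v)_n|\lesssim\delta\|v\|/K$, we get
$$\frac P{\sqrt{P+\varepsilon}}\lesssim\sum_{n\notin\Omega}\frac{p_n}{r_n}\lesssim\sqrt KP+(\delta+\xi_1)\sqrt{KP}.$$
Since $K(P+\varepsilon)\lesssim c_0$, the term $\sqrt KP$ can be absorbed on the left. It follows that
$$P\lesssim K(\delta+\xi_1)^2(P+\varepsilon).$$
As $K(\delta+\xi_1)^2\lesssim c_0^2$, we conclude that $P\lesssim K\varepsilon(\delta+\xi_1)^2$. Both claims now follow from (9) and $1-w_0\le KP$. ∎

## F Proof of Theorem 2

The statement is vacuous unless $C^2\log^3K\le L\le K^2/(C^2\log K)$. We assume this range, with $C$ large. Then
$$\gamma=K^{-1/2}+\sqrt{(\log K)/L}$$
is small. Steps 1 to 3 treat $J=1$, so that $N=2m$ and $N\varepsilon\le1$.

**Step 1: Fourier coordinates.** The quadratic Gauss sum gives $|\hat a(k)|\lesssim K^{-1/2}$ for $k\notin\{0,m\}$. Also $\hat a(m)=(m+1)/(3m-1)$. Define
$$X_k=(KL)^{-1/2}(\hat x_l(k))_{l\le L}\in\mathbb C^L,\qquad\sigma_{kk'}=\frac{X_{k'}^HX_k}{\|X_k\|\|X_{k'}\|},\qquad s_k=|\sigma_{k,k+m}|.$$
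We have $X_{k'}^HX_k=\hat a(k-k')+O(\eta_1)$. By part 2 of Lemma 4, with probability at least $1-1/K$,
$$\|X_k\|\asymp1,\qquad s_k=\tfrac13+O(\gamma),\qquad|\sigma_{kk'}|\lesssim\gamma\ \text{ if }k-k'\notin\{0,m\}.\tag{30}$$

Put $\alpha_k=\hat u(k)\|X_k\|/\sqrt N$. The map $h\mapsto\alpha$ is an isometry onto the real space $\mathcal H=\{\alpha:\alpha_{-k}=\overline{\alpha_k}\}$. In these coordinates,
$$Np_n=\sum_{k,k'}\sigma_{kk'}\alpha_k\overline{\alpha_{k'}}\,\omega^{(k-k')n}=1+(-1)^n\Lambda(\alpha)+\zeta_n(\alpha).$$
Here $\Lambda$ collects the terms with $k-k'=m$, and $\zeta$ collects those with $k-k'\notin\{0,m\}$. Thus $\zeta$ is orthogonal to all vectors of period two.

We can write $\Lambda(\alpha)=\alpha^HS\alpha$ for a Hermitian matrix $S$ that preserves $\mathcal H$. It is block diagonal, and the block on $\{k,k+m\}$ has eigenvalues $\pm s_k$. The value $s_k$ is constant on each class $\{\pm k,m\pm k\}$, and these classes are indexed by $0\le k\le(m-1)/2$.

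**Step 2: a gap between the two largest values.** Let $\Delta=C_1\gamma^2$, where $C_1$ is an absolute constant fixed in Step 3. Let $\ell=(L\log K)^{-1/2}$. We show that one class value exceeds all the others by at least $\Delta$, except with probability $O(\Delta/\ell+1/K)$. This has the order claimed in the theorem.

Split $X_k=X_k^0+X_k^1$ according to even and odd time indices. Then $X_{k+m}=X_k^0-X_k^1$. The support contains every even index. Hence the vectors $X_k^0$, for $0\le k\le(m-1)/2$, are independent isotropic Gaussian vectors, and they are independent of all the $X_k^1$. They are real for $k=0$ and circularly complex otherwise.

Write $\|X_k^0\|=\sqrt{m/K}\,\varrho_k$. Then $n_k\varrho_k^2$ is chi-squared with $n_k\in\{L,2L\}$ degrees of freedom. Condition on all the $X_k^1$ and on the directions of the $X_k^0$. The radii $\varrho_k$ remain independent with the same laws.

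Let $x=\|X_k^0\|/\|X_k^1\|$, and let $c_k$ be the inner product of the two directions. A direct computation gives
$$s_k^2=\frac{(x^2-1)^2+4x^2(\operatorname{Im}c_k)^2}{(x^2+1)^2-4x^2(\operatorname{Re}c_k)^2}.$$
The derivative of $s_k$ in $x$ is positive at $(x,c_k)=(\sqrt2,0)$. By Bernstein's inequality and concentration on the sphere, all $\|X_k^1\|^2$ are close to $1/3$ and all $c_k$ are close to $0$, except with probability $O(1/K)$. On this event, $ds_k/d\varrho_k\gtrsim1$ on a fixed neighborhood of $\varrho_k=1$.

Except with probability $1/K$, all radii lie in an interval $I$ centered at $1$ of length $O(\sqrt{(\log K)/L})$. The log-density of $\varrho_k$ has derivative $(n_k-1)/\varrho-n_k\varrho$, which is $O(1/\ell)$ within distance $\ell$ of $I$. So, for $\varrho\in I$ and $0\le\ell'\le\ell$,
$$\mathbb P(\varrho_k\in[\varrho,\varrho+\ell'])\lesssim\frac{\ell'}\ell\,\mathbb P(\varrho_k\in(\varrho,\varrho+\ell]).\tag{31}$$

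Fix $k$ and the other radii. Let $\varrho$ be the least point of $I$ at which $s_k\ge\max_{j\ne k}s_j$, if one exists. The event
$$\{\varrho_k\in I,\quad0\le s_k-\max_{j\ne k}s_j<\Delta\}$$
forces $\varrho_k\in[\varrho,\varrho+O(\Delta)]$, and this interval has length at most $\ell$ when $C$ is large. On the other hand, $\varrho_k\in(\varrho,\varrho+\ell]$ makes $s_k$ the strict maximum.

By (31), the displayed event has probability at most $O(\Delta/\ell)$ times the probability that $s_k$ is the strict maximum. The latter events are disjoint, so summing over $k$ proves the claim.

**Step 3: a trapped minimizer.** Assume (30) and the gap. Let $s_*$ be the largest class value. Let $b(\alpha)$ be the sum of the Euclidean norms of the blocks $(\alpha_k,\alpha_{k+m})$ outside the top class. Consider the compact set
$$\mathcal K=\{\alpha\in\mathcal H:\|\alpha\|=1,\ b(\alpha)\le1/2\}.$$
On $\mathcal K$ we have $\|\alpha\|_1\le3$.

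Put $\varphi(x)=\sqrt{x+N\varepsilon}$ and $z_n=1+(-1)^n\Lambda\in[1/2,3/2]$. Then $\rho/\sqrt N=\Phi(\Lambda)+\Psi$, where
$$\Phi(\Lambda)=\frac{\varphi(1+\Lambda)+\varphi(1-\Lambda)}2,\qquad\Psi=\frac1N\sum_n\big[\varphi(z_n+\zeta_n)-\varphi(z_n)\big].$$
The function $\Phi$ is even, and $-\Phi'(x)\asymp x$ on $[0,1/2]$. Let a dot denote the derivative in a direction $\dot\alpha\in\mathcal H$ with $\|\dot\alpha\|_\infty\le2$. We claim that
$$|\Psi|+|\dot\Psi|\lesssim\gamma^2\quad\text{on }\mathcal K.\tag{32}$$

To see this, use the norm $\|v\|_W=N^{-1}\|\hat v\|_1$. It dominates $\|v\|_\infty$ and is submultiplicative for entrywise products. For real vectors of period two, it equals $\|v\|_\infty$. By (30) and $\|\alpha\|_1\le3$,
$$\|\zeta\|_W\lesssim\gamma,\qquad N^{-1}\|\widehat{\dot\zeta}\|_\infty\lesssim\gamma,\qquad|\dot\Lambda|\lesssim1.$$
Let $\chi_n=\varphi'(z_n+\zeta_n)-\varphi'(z_n)$. Expanding in powers of $\zeta$ gives $\|\chi\|_W\lesssim\gamma$.

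In both $\Psi$ and $N^{-1}\sum_n(-1)^n\chi_n$, the term linear in $\zeta$ vanishes by orthogonality. Hence both are $O(\gamma^2)$. The vector $\dot\zeta$ is also orthogonal to vectors of period two, so
$$\dot\Psi=\frac{\dot\Lambda}N\sum_n(-1)^n\chi_n+\frac1N\sum_n\chi_n\dot\zeta_n.$$
The last term is at most $\|\chi\|_WN^{-1}\|\widehat{\dot\zeta}\|_\infty\lesssim\gamma^2$ in absolute value. This proves (32).

Now let $\alpha$ minimize $\rho$ over $\mathcal K$. Some unit vector of $\mathcal H$ supported on the top class has $|\Lambda|=s_*$. Comparing with it and using (32) gives
$$|\Lambda(\alpha)|\ge s_*-O(\gamma^2).$$

Suppose that $b(\alpha)=1/2$. Define $\beta\in\mathcal H$ by normalizing each nonzero block of $\alpha$ outside the top class and setting all other blocks to zero. Then
$$\|\beta\|_\infty\le1,\qquad\beta^H\alpha=\tfrac12,\qquad|\beta^HS\alpha|\le\tfrac12(s_*-\Delta).$$
The curve $x\mapsto(\alpha-x\beta)/\|\alpha-x\beta\|$ has initial velocity $\dot\alpha=\alpha/2-\beta$. The right derivative of $b$ along it is at most $-1+1/4$, so the curve initially stays in $\mathcal K$.

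Along this curve $\dot\Lambda=\Lambda-2\operatorname{Re}\beta^HS\alpha$, so $|\Lambda|$ grows at rate at least $\Delta-O(\gamma^2)$. By (32), $\rho$ strictly decreases if $C_1$ is large enough. This contradicts minimality.

Hence $b(\alpha)<1/2$, and $\alpha$ is a local minimizer on the whole sphere. By (30),
$$\|u\|\asymp1,\qquad\|u\|_\infty\lesssim\|\alpha\|_1/\sqrt N\lesssim K^{-1/2}.$$
Since $u=\sqrt K\,g\circledast Rh$, this proves the theorem for $J=1$.

**Step 4: larger $N$.** For $J>1$, split $u$ into its restrictions to the residue classes modulo $J$. The entries of $p$ in each class depend only on the corresponding restriction, through the same formula as for $J=1$.

Place the minimizer from Step 3 on the zero class, and set the other entries to zero. Let $\rho_*\lesssim\sqrt K$ be its objective value in the problem of length $2m$.

Consider a nearby unit vector whose $p$-mass outside the zero class is $x$. The zero class contributes at least $\sqrt{1-x}\,\rho_*\ge\rho_*-x\rho_*$. By subadditivity, the contribution of the other classes increases by at least
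$$\sqrt{\varepsilon+x}-\sqrt\varepsilon\ge\frac x{2\sqrt{\varepsilon+x}}.$$
This is at least $x\rho_*$ when $\varepsilon\le c/K$ and $x$ is small. So the point remains a local minimizer. ∎
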